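# Retrospective Inference with Imprecise Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that tries to avoid an undesired future must update its forecasts with a model that is rarely exact. Tao, Wang, Jiang and Zhou showed that updating still helps in linear Gaussian models with a known noise law. If the coefficient error satisfies a norm condition, conditioning on an observed variable brings the predicted mean and variance of a scalar outcome at least as close to the true conditional ones as they were before. We give a short, self-contained proof of this theorem with explicit constants. An update helps precisely when the truth lies beyond its midpoint, so two one-sided scalar inequalities suffice. The improvement in each moment is strict whenever the update changes that moment. On an explicit family of models, our error radii are optimal up to an absolute constant. On the original worked example, they certify a coefficient error of 0.025, compared with the reported 0.005.

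## 1 Introduction

"All models are wrong," wrote Box [1976], who urged scientists to watch for the errors that matter. This advice applies to *rehearsal* [Zhou, 2022; Qin *et al.*, 2023], in which an agent uses a structural model to choose alterations that avoid an undesired future (AUF). When decisions are sequential, observations arrive between them, and the agent must interpret these observations with the same imperfect model.

Consider a grower who has set an irrigation level and then measures soil moisture. A low reading lowers the forecast of the harvest. If the model greatly overstates the effect of moisture, however, the revised forecast can be worse than the original. The grower needs to know how much model error the revision can tolerate.

Tao *et al.* [2025] answered this question for linear Gaussian models. Their main result, Theorem 2 of that paper, gives a sufficient condition on the spectral norm of the coefficient error. The condition involves a free parameter and two polynomials, of degrees five and six, with thirteen coefficients in all.

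In this paper, we prove that theorem with one matrix identity, the triangle inequality and the Cauchy–Schwarz inequality. Our contributions are as follows.

- We give a short proof under the original assumptions. It needs only two nontrivial constants, both explicit, and no free parameter.
- We show that, under our norm condition, each moment strictly improves unless the update leaves it unchanged.
- We construct models on which neither of our error radii can be multiplied by 25, and we enlarge the radius in the original example fivefold.

The published statement describes its constants only by what they depend on, and this is the statement we prove. The proceedings text contains neither their values nor the proof, and we have not had access to the appendix. We therefore cannot compare the proofs line by line, and we do not claim that our radius is the larger one for every model.

## 2 Background

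In this section, we fix the model and recall the result to be proved.

### 2.1 Linear Rehearsal Models

Fix a set of alterations $\mathcal A$. Let $\bar\Lambda$ and $\bar\Lambda'$ be the coefficient matrices of the true model and the known model under $\mathcal A$. The two models are

$$
\mathbf v=\bar\Lambda\mathbf v+\boldsymbol\epsilon,\qquad 
\mathbf v'=\bar\Lambda'\mathbf v'+\boldsymbol\epsilon,\qquad 
\boldsymbol\epsilon\sim\mathcal N(\boldsymbol\eta,\Omega).
$$

We allow any mean $\boldsymbol\eta$ and any positive semidefinite $\Omega$. In particular, a variable altered to the value $a$ can be represented by a zero row of coefficients and the constant noise $a$. The graphs need not agree or be acyclic. Write

$$
\delta=\|\bar\Lambda'-\bar\Lambda\|_2,\qquad s=\sigma_{\min}(I-\bar\Lambda')>0,
$$

where $\sigma_{\min}$ is the smallest singular value.

The outcome $Y$ and the observed variable $O$ are coordinates of $\mathbf v$, and $Y',O'$ are the same coordinates of $\mathbf v'$. The observed value is $o$. As the conditioning formulas of Tao *et al.* [2025] require, $O$ and $O'$ have positive variance. We write $\operatorname{sd}$ for standard deviation.

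Let $\beta=\operatorname{Cov}(Y,O)/\operatorname{Var}(O)$. The residual $Y-\beta O$ is uncorrelated with $O$, and hence independent of it by joint Gaussianity. This gives the standard formulas

$$
m:=\mathbb E[Y\mid O=o]=\mathbb EY+\beta\,(o-\mathbb EO),\qquad
\tau^2:=\operatorname{Var}(Y\mid O=o)=\min_{t\in\mathbb R}\operatorname{Var}(Y-tO). \tag{1}
$$

Define $m'$ and $\tau'^2$ in the same way from $(Y',O')$.

### 2.2 The Norm Condition

The updated forecast $p(Y'\mid\mathcal A,O)$ is *closer* than $p(Y'\mid\mathcal A)$ to the truth $p(Y\mid\mathcal A,O)$, in mean and in variance respectively, if

$$
|m'-m|\le|\mathbb EY'-m|, \tag{2}
$$

$$
|\tau'^2-\tau^2|\le|\operatorname{Var}(Y')-\tau^2|. \tag{3}
$$

Equality must be allowed, since an update can leave a moment unchanged. Theorem 2 of Tao *et al.* [2025] asserts that, for any $0<\rho<1$, both inequalities hold whenever

$$
\delta\le\min\left\{\rho s,\ \frac{s^6}{\sum_{i=0}^5b_is^i},\ \frac{s^7}{\sum_{i=0}^6c_is^i}\right\}. \tag{4}
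$$

Here the constants $b_i,c_i$ depend only on $\rho$, the observed and altered values, and the known model.

## 3 The Proposed Approach

A direct route to Eq. (4) would carry the coefficient error through the mean vector, the covariance matrix and the inverse variance of $O$. It would then expand the triple products in the formulas for the conditional mean and variance. Continuity avoids these expansions, but it gives no formula for the radius. We obtain a formula from three elementary observations.

**Midpoint Comparison.** Moving a forecast from $x$ to $x'\ne x$ strictly reduces its error exactly when the truth lies on the same side of $(x+x')/2$ as $x'$. Each moment therefore needs only a one-sided bound.

**Shared Noise.** If both models are driven by the same noise, then $\mathbf v-\mathbf v'$ is a small random vector. We can work with this difference and never compare covariance matrices.

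**Trial Slope.** By Eq. (1), any slope $t$ gives an upper bound on $\tau^2$. An upper bound is what the midpoint comparison requires, so we simply try the slope of the known model.

The argument uses the following quantities, all computed from the known model and $o$:

$$
r=|\operatorname{Corr}(Y',O')|,\qquad 
z=\frac{|o-\mathbb EO'|}{\operatorname{sd}(O')},\qquad
\kappa=\frac1{\operatorname{sd}(Y')}+\frac1{\operatorname{sd}(O')},\qquad 
\omega=\|\Omega\|_2^{1/2}.
$$

Our two constants are

$$
b=\frac{5\kappa}{r}\max\left\{\omega,\frac{\|\boldsymbol\eta\|_2}{z}\right\},\qquad 
c=\frac{4\kappa\omega}{r^2}. \tag{5}
$$

In degenerate cases, we set $r=0$ if $Y'$ is constant, $b=0$ if $rz=0$, and $c=0$ if $r=0$.

## 4 Theoretical Analysis

In this section, we prove the theorem and then examine the size of its radii.

**Effectiveness Analysis.** The mean and the variance each receive their own condition.

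**Theorem 1.** *In the setting of Section 2.1, suppose that $\delta<s$.*

1. *If $\delta\le s^2/(s+b)$, then Eq. (2) holds, strictly if $rz>0$.*
2. *If $\delta\le s^2/(s+c)$, then Eq. (3) holds, strictly if $r>0$.*

*Proof.* If $rz=0$ then $m'=\mathbb EY'$, and if $r=0$ then $\tau'^2=\operatorname{Var}(Y')$. The corresponding claims hold with equality. We may thus assume $r>0$, and also $z>0$ for part 1.

*Reduction.* Put $\gamma=\delta/(s(s-\delta))$. The conditions in parts 1 and 2 are equivalent to $\gamma b\le1$ and $\gamma c\le1$. Since $\sigma_{\min}(I-\bar\Lambda)\ge s-\delta>0$, driving both models by the same noise gives

$$
\mathbf v-\mathbf v'=(I-\bar\Lambda)^{-1}(\bar\Lambda-\bar\Lambda')(I-\bar\Lambda')^{-1}\boldsymbol\epsilon,
$$

where the matrix multiplying $\boldsymbol\epsilon$ has norm at most $\gamma$. Each coordinate of $\mathbf v-\mathbf v'$ therefore has mean at most $\gamma\|\boldsymbol\eta\|_2$ in absolute value, and standard deviation at most $\gamma\omega$.

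The claims are unaffected if one invertible affine map is applied to $Y,Y'$ and another to $O,O',o$. Choose these maps, including their signs, so that $Y'$ and $O'$ are standard normal, $o=z$, and $\operatorname{Cov}(Y',O')=r$. In the new units,

$$
|\mathbb EY|+|\mathbb EO|\le\gamma\kappa\|\boldsymbol\eta\|_2,\qquad
\operatorname{sd}(Y-Y')+\operatorname{sd}(O-O')\le\gamma\kappa\omega. \tag{6}
$$

The update now moves the forecast from $\mathcal N(0,1)$ to $\mathcal N(rz,1-r^2)$. By the midpoint comparison, it suffices to show that $\tau^2<1-r^2/2$ in part 2 and that $m>rz/2$ in part 1.

*Variance.* The condition $\gamma c\le1$ says that $\gamma\kappa\omega\le r^2/4$. Take $t=r$ in Eq. (1). Since $\operatorname{sd}(Y'-rO')=\sqrt{1-r^2}$ and $r\le 1$, the triangle inequality and Eq. (6) give

$$
\tau\le\operatorname{sd}(Y-rO)\le\sqrt{1-r^2}+\frac{r^2}4<\sqrt{1-\frac{r^2}2}.
$$

The last step holds because the difference of the two square roots is $r^2/2$ divided by their sum, and that sum is less than $2$.

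*Mean.* The condition $\gamma b\le1$ bounds the two sums in Eq. (6) by $rz/5$ and $r/5$, respectively. In particular, $z-\mathbb EO>0$ and $\sigma:=\operatorname{sd}(O)\ge4/5$. Put $W=O/\sigma^2$. Then $\beta=\operatorname{Cov}(Y,W)$, $\operatorname{sd}(W)=1/\sigma$, and

$$
\operatorname{Var}(W-O')=\frac{1-2\operatorname{Cov}(O,O')+\sigma^2}{\sigma^2}=\frac{\operatorname{Var}(O-O')}{\sigma^2}. \tag{7}
$$

By the Cauchy–Schwarz inequality,

$$
|\beta-r|=\big|\operatorname{Cov}(Y-Y',W)+\operatorname{Cov}(Y',W-O')\big|
\le\frac{\operatorname{sd}(Y-Y')+\operatorname{sd}(O-O')}{\sigma}\le\frac r4.
$$

Hence $\beta\ge3r/4$, and Eq. (1) gives

$$
m\ge\mathbb EY+\frac{3r}4(z-\mathbb EO)\ge\frac{3rz}4-\frac{rz}5>\frac{rz}2. \qquad\blacksquare
$$

The original statement follows by naming the coefficients.

**Corollary 2** (Theorem 2 of Tao *et al.* [2025])**.** *In the setting of Section 2.1, take $b_4=b$, $c_5=c$, $b_5=c_6=1$, and all other $b_i,c_i$ equal to zero. For every $0<\rho<1$, Eq. (4) implies Eqs. (2) and (3).*

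*Proof.* The three terms in Eq. (4) are $\rho s<s$, $s^2/(s+b)$ and $s^2/(s+c)$, so Theorem 1 applies. $\blacksquare$

This completes the proof of the theorem. The parameter $\rho$ serves only to ensure $\delta<s$, and our constants do not depend on it.

**Tightness Analysis.** Our radii shrink when the model amplifies errors (small $s$) or the observation is weakly informative (small $r$). When $\boldsymbol\eta\neq\mathbf 0$, the radius for the mean also shrinks as the observation becomes unsurprising (small $z$). In the worst case, these dependences have the right order.

**Proposition 3.** *For every $0<r\le1$, $z>0$ and $L\ge4$, there are a known model and an observation with these values of $r,z$ and with $2/(3L)\le s\le1/L$ such that each part of Theorem 1 fails for some true model if its radius is multiplied by $25$.*

*Proof.* Let $A$ be altered to $1$, let $O$ and $U$ be independent standard normal noises, and put $q=\sqrt{1-r^2}$. The known model has five further, noise-free equations:

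$$
A_1=LA,\qquad O_1=LO,\qquad U_1=LU,\qquad P=0,\qquad Y=rO+qU+LP.
$$

Observe $O=z$. Then $\|\boldsymbol\eta\|_2=\omega=1$ and $\kappa=2$. With $h=r\min\{1,z\}$, we have $b=10/h$ and $c=8/r^2$.

The graph has no directed path of length two, so $(I-\bar\Lambda')^{-1}=I+\bar\Lambda'$. The matrix $\bar\Lambda'$ is $L$ times a partial permutation matrix plus a matrix with a single nonzero row of norm one. Thus $L\le1/s\le L+2\le3L/2$, and

$$
\frac{s^2}{s+b}\ge\frac4{9L^2}\cdot\frac h{11}>\frac h{25L^2},\qquad
\frac{s^2}{s+c}\ge\frac4{9L^2}\cdot\frac{r^2}9>\frac{r^2}{25L^2}.
$$

We form true models by changing only the equation of $P$. Either $P=-rO_1/L^2$ or $P=-rzA_1/L^2$ gives $m=0=\mathbb EY'$, whereas $m'=rz$. Both choices violate Eq. (2), and one of them has $\delta=h/L^2$.

The choice $P=(1-q)U_1/L^2$ gives $\tau^2=1=\operatorname{Var}(Y')$, whereas $\tau'^2=1-r^2$. It violates Eq. (3) with $\delta=(1-q)/L^2\le r^2/L^2$. In both counterexamples, $\delta\le1/L^2<s$. $\blacksquare$

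## 5 A Numerical Example

In this section, we evaluate our constants on the sales example of Tao *et al.* [2025, Section 4], where the reported radius is $0.005$. The variables are $[B,C,D,F]$, the alteration sets $B=1$, and the observation is $C=1$. We take the sales $F$ as the outcome. The known coefficients give

$$
\bar\Lambda'=\begin{pmatrix}0&0&0&0\\0.1&0&0&0\\-0.002&0.1&0&0\\0&1&0.001&0\end{pmatrix},\qquad
T:=(I-\bar\Lambda')^{-1}=\begin{pmatrix}1&0&0&0\\0.1&1&0&0\\0.008&0.1&1&0\\0.100008&1.0001&0.001&1\end{pmatrix}.
$$

For $\mathbf x=(1,6,1,10)^\top$, we have, entrywise,

$$
TT^\top\mathbf x\le(2.61,\ 16.37,\ 2.65,\ 26.37)^\top\le2.75\,\mathbf x.
$$

Since $TT^\top$ has nonnegative entries, its largest eigenvalue is at most $2.75$. Hence $s>0.6$.

With $\boldsymbol\eta=(1,0,0,0)^\top$ and $\Omega=\operatorname{diag}(0,1,1,1)$, the second and fourth rows of $T$ yield

$$
r^2>\tfrac12,\qquad z>0.89,\qquad\kappa<1.71,\qquad\omega=1,\qquad\|\boldsymbol\eta\|_2\le1.
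$$

The same bounds hold if the noise law is left as $\mathcal N(\mathbf 0,I)$ under the alteration, as in Eq. (10) of that paper. By Eq. (5), both $b$ and $c$ are less than $13.7$, so both radii exceed $0.36/14.3>0.025$. Observing $C$ therefore strictly improves both moments whenever $\|\bar\Lambda'-\bar\Lambda\|_2\le0.025$.

## 6 Related Work

Rehearsal was proposed by Zhou [2022] and developed through structural rehearsal models by Qin *et al.* [2023]. The closest work to ours is Tao *et al.* [2025], to whom the sequential formulation, the theorem reproved here and the example in Section 5 are due. We know of no alternative proof of their theorem. Later studies weaken the modeling assumptions by using an order in place of a graph [Tao *et al.*, 2026] or by using nonparametric estimators [Du *et al.*, 2026]. Misspecification has also been studied for nonlinear filtering [González *et al.*, 2026].

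Our tools are classical. The expression for $\mathbf v-\mathbf v'$ combines the resolvent identity with the usual coupling by common noise. Bounding an optimal residual variance by a trial slope is familiar from least squares and control variates [Szechtman, 2003]. Eq. (7) is the distance formula for inversion in the unit sphere. It can also be read as a one-column instance of pseudo-inverse perturbation, whose general theory is developed by Wedin [1973]. Gaussian conditional covariances are Schur complements, for which Stewart [1995] gives perturbation bounds. Our proof invokes neither of these general theories. What we add is the reduction to two one-sided inequalities and the explicit radii that result.

## 7 Conclusion

In this paper, we gave a short proof that conditioning on a scalar observation remains useful in a linear Gaussian rehearsal model with a known noise law and sufficiently accurate coefficients. After standardization, the true conditional mean and variance need only pass the midpoints $rz/2$ and $1-r^2/2$. A trial slope settles the variance, and the Cauchy–Schwarz inequality settles the mean. The resulting radii can be computed from the known model and the observation alone.
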